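# CHARACTERIZATIONS OF LIPSCHITZ SOLUTION OPERATORS FOR CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R^m$ be convex with respect to a pointed closed convex cone or, more generally, d.c. We prove that $f(z)=y$ can be solved near $(x_0,f(x_0))$ by a Lipschitz map $z=R(x,y)$ with $R(x,f(x))=x$ if and only if every limit of the Dini derivatives $f'(x;\cdot)$, as $x\to x_0$, has nonempty contractible level sets. In that case $R$ can be chosen d.c. In particular, such an $f$ has a d.c. local right inverse whenever its generalized Jacobian consists of surjective matrices. For constraints $h(x)\in D$, with $D$ closed and convex and $h$ d.c., the same condition on $h$ implies that local optimality is decided along d.c. arcs.

*Mathematics Subject Classification:* 49J52, 26B25, 47J07, 54C65, 90C29

*Key words:* Convex vector functions, Dini derivative, Right inverse, Vector optimization

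**Contents**

1. Introduction
2. A Limiting Dini Derivative for Vector Functions
3. Conical Models for Vector Functions
4. Characterizations of Lipschitz Solution Operators
5. Optimality Conditions

## 1. Introduction

Given a pointed closed convex cone $C\subset\mathbb R^m$, a function $f:\mathbb R^n\to\mathbb R^m$ is *$C$-convex* when
$$\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')\in C$$
for all $x,x'$ and $\lambda\in[0,1]$. It is *d.c.* when each component is locally a difference of convex functions. Since the dual cone of $C$ contains a basis of $\mathbb R^m$, every $C$-convex function is d.c. This paper determines when the solutions of an equation defined by such a function can be followed in a Lipschitz way, in the following sense.

**Definition 1.1.** A *solution operator* for $f$ at $x_0$ is a map $R$ from a neighbourhood of $(x_0,f(x_0))$ to $\mathbb R^n$ such that
$$f(R(x,y))=y,\qquad R(x,f(x))=x .$$
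It is *calm* if $|R(x,y)-x|\le L|f(x)-y|$ for some constant $L$.

Thus $R(x,\cdot)$ is a right inverse of $f$ passing through $x$, and $R(\cdot,y)$ is a local retraction onto $f^{-1}(y)$. The existence of a calm solution operator, with no continuity required, is metric regularity. A continuously differentiable function has a Lipschitz solution operator exactly when $\nabla f(x_0)$ is surjective.

For nonsmooth functions the usual test uses the generalized Jacobian $\partial f(x_0)$, the convex hull of the limits of $\nabla f(x)$ as $x\to x_0$. When $n=m$, Clarke [4] obtained a Lipschitz inverse from the nonsingularity of its elements. Exact criteria for that case were given by Kummer [8] and, for semismooth functions, by Pang, Sun and Sun [10]. Veselý and Zajíček [12] showed that a Lipschitz inverse of a d.c. function is d.c.

When $n>m$, a solution has to be selected from a set which is in general not convex. If all elements of $\partial f(x_0)$ are surjective, Pourciau [11] proved local solvability, and Arutyunov, Izmailov and Zhukovskiy [1] obtained a continuous right inverse. This case cannot always be reduced to Clarke's theorem by adding linear equations [2].

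Cusano, Fini and La Torre [6] studied convex vector functions through a Dini derivative, which is smaller than the generalized Jacobian. They also pointed out that parabolic curves do not suffice to test optimality. We take up both observations.

Our main result, Theorem 4.1, states that a d.c. function has a Lipschitz solution operator at $x_0$ if and only if all limits of its Dini derivatives at points tending to $x_0$ have nonempty contractible level sets. The operator can then be chosen d.c. The criterion is purely topological, and it is strictly weaker than the surjectivity of all elements of $\partial f(x_0)$. We know of no earlier necessary and sufficient condition of this kind for $n>m$. Section 5 uses it to describe a class of curves which does suffice to test optimality.

We write $B(x,r)$ for an open ball and $\mathbb B$ for the closed unit ball. The following known facts will be used.

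- *Calculus* [7, 12]. D.c. maps are locally Lipschitz and are stable under composition. The inverse of a bi-Lipschitz d.c. bijection of a Euclidean space is d.c. [12, Theorem 5.2]. A positively homogeneous map which is $C^2$ off the origin is d.c., because adding a large multiple of the norm makes each component convex.
- *Mean value theorem* [5]. For locally Lipschitz $f$, the map $\partial f$ is upper semicontinuous, and $f(b)-f(a)\in\operatorname{conv}\{\partial f(x)(b-a):x\in[a,b]\}$.
- *Michael's theorem* [9]. Let $Z$ be a compact subset of a Euclidean space, and let $\Gamma$ be a lower semicontinuous multifunction on $Z$ with nonempty closed contractible values in $\mathbb R^n$. Suppose that every neighbourhood $U$ of a point of $\Gamma(Z)$ contains a neighbourhood $U'$ of that point such that $S\cap U'$ is contractible in $S\cap U$ for each value $S$ meeting $U'$. Then a continuous selection of $\Gamma$ on a closed subset of $Z$ extends to a continuous selection on $Z$.

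## 2. A Limiting Dini Derivative for Vector Functions

Let $f$ be d.c. near $x_0$. After changing $f$ outside a neighbourhood of $x_0$, we may assume that
$$f=\sum_{j=1}^{l}\psi_j\,a_j,\tag{2.1}$$
where $a_j\in\mathbb R^m$ and the $\psi_j:\mathbb R^n\to\mathbb R$ are convex and Lipschitz. The set-valued Dini derivative of [6] then consists of the single vector
$$f'(x;u)=\lim_{s\downarrow0}\frac{f(x+su)-f(x)}{s}=\sum_{j=1}^l\Big(\max_{p\in\partial\psi_j(x)}p\cdot u\Big)a_j .\tag{2.2}$$

**Definition 2.1.** The *limiting Dini derivative* $\mathcal Df(x_0)$ is the set of all locally uniform limits of functions $f'(x_k;\cdot)$ with $x_k\to x_0$. We call $f$ *Dini regular* at $x_0$ if $g^{-1}(v)$ is nonempty and contractible for all $g\in\mathcal Df(x_0)$ and $v\in\mathbb R^m$.

Constant sequences are allowed, so $f'(x_0;\cdot)\in\mathcal Df(x_0)$.

**Proposition 2.1.** *If $f$ has a Lipschitz solution operator at $x_0$, then it is Dini regular at $x_0$.*

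*Proof.* Let $R$ be $L$-Lipschitz and let $x$ be near $x_0$. The maps $s^{-1}[R(x+su,f(x)+sv)-x]$ are $L$-Lipschitz and vanish at the origin. Along a sequence $s\downarrow0$ they converge to an $L$-Lipschitz solution operator for $f'(x;\cdot)$, defined on all of $\mathbb R^n\times\mathbb R^m$. A second passage to the limit gives such an operator $R_g$ for each $g\in\mathcal Df(x_0)$. Then $R_g(\cdot,v)$ retracts $\mathbb R^n$ onto $g^{-1}(v)$. □

**Proposition 2.2.** *If every element of $\partial f(x_0)$ is surjective, then $f$ is Dini regular at $x_0$.*

*Proof.* Put $K=\partial f(x_0)$ and take $g\in\mathcal Df(x_0)$. The mean value theorem and upper semicontinuity give $g(u')-g(u)\in K(u'-u)$ for all $u,u'$.

For a unit vector $\xi\in\mathbb R^m$, let $\nu(\xi)$ be the element of least norm of the convex set $\{A^{\mathsf T}\xi:A\in K\}$. The map $\nu$ is continuous and never zero, and $\xi\cdot A\nu(\xi)\ge|\nu(\xi)|^2$ for $A\in K$. Hence there are $\alpha>0$ and $\theta<1$ with $|\xi-\alpha A\nu(\xi)|\le\theta$ for all such $\xi$ and $A$.

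Extend $\nu$ by positive homogeneity. The map $u\mapsto u+\alpha\nu(v-g(u))$ multiplies $|v-g(u)|$ by at most $\theta$. Its iterates therefore converge locally uniformly to a retraction of $\mathbb R^n$ onto $g^{-1}(v)$. □

The converse of Proposition 2.2 is false.

**Example 2.1.** On $\mathbb R^2$ let $H(x)=e^{(x_1^2-x_2^2)/|x|^2}x$, with $H(0)=0$, and let $f=H_2$. Since $H$ is bi-Lipschitz, $R(x,y)=H^{-1}(H_1(x),y)$ is a Lipschitz solution operator. So $f$ is Dini regular at $0$. However, $\nabla f(\pm s,s)=(\pm1,0)$ for $s>0$, and hence $0\in\partial f(0)$.

Neither contractibility nor the passage to nearby points can be omitted from Definition 2.1.

**Example 2.2.** The function $f(x)=|x_1|-|x_2|$ is metrically regular and has the right inverse $y\mapsto(\max\{y,0\},\max\{-y,0\})$. It has no Lipschitz solution operator at $0$, because $f'(0;\cdot)=f$ and $f^{-1}(1)$ is disconnected. In particular, our criterion is not necessary for the existence of a single right inverse.

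**Example 2.3.** Let $f(x)=\max\{x_2-x_1^2,0\}+\min\{x_2+x_1^2,0\}$. Then $f'(0;u)=u_2$ is linear and surjective. But $f$ vanishes where $|x_2|\le x_1^2$, so $\mathcal Df(0)$ contains the zero function.

## 3. Conical Models for Vector Functions

The iteration in Proposition 2.2 gives no Lipschitz estimate, because it has infinitely many steps. We shall instead reach an exact solution in finitely many steps. The argument is an induction on the ranges of the subdifferentials $\partial\psi_j$. At a given point and scale, either one of these ranges has become smaller, or $f$ is close to a fixed positively homogeneous map. This is in the spirit of the quantitative stratification of Cheeger and Naber [3].

Throughout this section $f$ has the form (2.1), and $t(x,y)=|f(x)-y|$ is the *residual*.

**Definition 3.1.**

- A *step* is a d.c. map $S:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ with $|S(x,y)-x|\le L\,t(x,y)$ for some constant $L$. It is *exact* at $(x,y)$ if $f(S(x,y))=y$.
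- A *type* is a family $P=(P_1,\dots,P_l)$ of nonempty compact convex subsets of $\mathbb R^n$. Types are ordered by componentwise inclusion. Their distance is the largest of the Hausdorff distances between components.
- A *$(P,k)$-ball* is an open ball contained in $B(x_0,1/k)$ on which $\partial\psi_j\subset P_j+k^{-1}\mathbb B$ for all $j$.
- A type $P$ is *good* if there are a step $S$ and an integer $k$ such that $S$ is exact at $(x,y)$ whenever $B(x,k\,t(x,y))$ is a $(P,k)$-ball. Otherwise it is *bad*.

A step increases the residual by at most a constant factor, and it does not move exact solutions. Steps applied successively, with the same $y$, form a step. Given a step $S$ and an integer $N$, we also obtain a step $S^{[N]}(x,y)=z_N$ by putting
$$z_0=x,\qquad z_i=S\Big(z_{i-1},\,f(x)+\tfrac iN\,(y-f(x))\Big).$$
As long as these substeps are exact, each starts from the residual $t(x,y)/N$. Their total displacement is then at most $L\,t(x,y)$, where $L$ is the constant of $S$.

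**Lemma 3.1.** *If there is a bad type, there is a minimal one.*

*Proof.* Let $Q$ be the componentwise intersection of a chain of bad types, and suppose that $Q$ is good with integer $k$. Some member $P$ of the chain is within $1/(2k)$ of $Q$. Every $(P,2k)$-ball is then a $(Q,k)$-ball, so $P$ is good, a contradiction. Zorn's lemma now applies. □

For the rest of this section, $P$ is a minimal bad type. Let $h_j$ be the support function of $P_j$, and set
$$g=\sum_jh_j\,a_j,\qquad V=\operatorname{span}\bigcup_j(P_j-P_j),\qquad W=V^\perp .$$
Write $u=u_V+u_W$ for the orthogonal decomposition. Each $h_j$ is linear on $W$, and $h_j(u)=h_j(u_V)+h_j(u_W)$. Hence $g(u)=g(u_V)+Tu_W$, where $T:W\to\mathbb R^m$ is linear. It follows that, for some constant $M$,
$$|u|\le M(|u_V|+|g(u)|)\quad\text{if }u\perp\ker T,\tag{3.1}$$
$$|v|\le|g(z)-v|+M|z_V|\quad\text{if }v\perp TW,\ z\in\mathbb R^n.\tag{3.2}$$

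Fix $\Lambda$ larger than every $\operatorname{Lip}\psi_j$ and every $1+\operatorname{Lip}h_j$. Given convex functions $\chi_1,\dots,\chi_l$, call a ball *$\eta$-deficient* for them if, for some $j$ and some unit vector $e$, all subgradients $p$ of $\chi_j$ on that ball satisfy $p\cdot e\le h_j(e)-\eta$. Unless stated otherwise, $\chi_j=\psi_j$.

**Lemma 3.2.** *For each $\eta>0$ there are a step $\Psi_\eta$ and an integer $k_\eta$ such that $\Psi_\eta$ is exact at $(x,y)$ whenever $B(x,k_\eta t(x,y))$ is an $\eta$-deficient $(P,k_\eta)$-ball.*

*Proof.* The types contained in $P$ and at distance at least $\eta/2$ from it form a compact family $\mathcal Q$. All of them are good, by minimality. We can therefore choose finitely many good types $Q^i$, with steps $S_i$ and integers $k_i$, such that each member of $\mathcal Q$ is within $1/(2k_i)$ of some $Q^i$. Let $\Psi_\eta$ apply the $S_i$ successively; if $\mathcal Q$ is empty, put $\Psi_\eta(x,y)=x$.

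Suppose that $B(x,kt)$ is an $\eta$-deficient $(P,k)$-ball, where $t=t(x,y)$ and $k\ge2/\eta$. Replacing $P_j$ by $\{p\in P_j:p\cdot e\le h_j(e)-\eta/2\}$ shows that it is a $(Q,k)$-ball for some $Q\in\mathcal Q$. If $k\ge2\max k_i$, it is a $(Q^i,k_i)$-ball for some $i$.

When $S_i$ is reached, the displacement and the residual are bounded by a fixed multiple of $t$. So $S_i$ is exact, provided that $k$ is large enough. The remaining steps leave its output unchanged. □

**Lemma 3.3.** *There are $\eta_0,c_0>0$ such that the following hold for all convex $\Lambda$-Lipschitz functions $\chi_1,\dots,\chi_l$.*

(i) *If $h_j(v)-\eta|v|-\chi_j(x+v)+\chi_j(x)>2\Lambda r>0$ for some $j$ and $v$, then $B(x,r)$ is $\eta$-deficient for $(\chi_j)$.*

(ii) *Suppose that $u_V\ne0$ and that*
$$|\chi_j(q+z)-\chi_j(q)-h_j(z)|\le\tfrac12\eta_0|u_V|$$
*for all $j$ and for $z\in\{u,u_W\}$. Then $B(q+u,c_0|u_V|)$ is $\eta_0$-deficient for $(\chi_j)$.*

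*Proof.* For $x'\in B(x,r)$ and $p\in\partial\chi_j(x')$ we have
$$\chi_j(x+v)\ge\chi_j(x')+p\cdot(x+v-x')\ge\chi_j(x)+p\cdot v-2\Lambda r .$$
This gives (i), with $e=v/|v|$.

By the definition of $V$, we can choose $\eta_0>0$ with $\max_j[h_j(v)+h_j(-v)]\ge3\eta_0|v|$ on $V$. Take $x=q+u$ and $v=-u_V$. The hypothesis of (ii) gives $\chi_j(x)-\chi_j(x+v)\ge h_j(u_V)-\eta_0|u_V|$. For some $j$, the expression in (i) with $\eta=\eta_0$ is therefore at least $\eta_0|u_V|$. So $c_0=\eta_0/(3\Lambda)$ works. □

We now show that $g$ is a limit of rescalings of $f$.

**Lemma 3.4.** *There are $(P,k)$-balls $B(x_k,kr_k)$, $k=1,2,\dots$, such that*
$$r_k^{-1}[\psi_j(x_k+r_ku)-\psi_j(x_k)]\to h_j(u)$$
*locally uniformly for each $j$. In particular, $f_k(u):=r_k^{-1}[f(x_k+r_ku)-f(x_k)]\to g(u)$ locally uniformly.*

*Proof.* Put $\eta=1/k$. As $P$ is bad, $\Psi_\eta$ fails to be exact at some pair $(x,y)$, with residual $t>0$, for which $B(x,k^2k_\eta t)$ is a $(P,k^2k_\eta)$-ball. Set $x_k=x$ and $r_k=kk_\eta t$. By Lemma 3.2, $B(x_k,r_k/k)$ is not $\eta$-deficient. For $|v|<kr_k$ we thus have
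$$h_j(v)-\frac{|v|+2\Lambda r_k}{k}\le\psi_j(x_k+v)-\psi_j(x_k)\le h_j(v)+\frac{|v|}{k}.$$
The first inequality comes from Lemma 3.3(i), and the second from the bound on $\partial\psi_j$. □

The next lemma is the only place where a regularity assumption is used.

**Lemma 3.5.** *Suppose that $f$ is Dini regular at $x_0$, or that it has a continuous calm solution operator at $x_0$. Then there are $\sigma,L_0>0$ such that, for every $\delta>0$, some d.c. map $\Sigma:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ satisfies*
$$|g(\Sigma(u,v))-v|\le\delta s,\qquad|\Sigma(u,v)-u|\le L_0|g(u)-v|+\delta s,\tag{3.3}$$
*with $s=|u|+|v|$, whenever*
$$u\perp\ker T,\qquad v\perp TW,\qquad|g(u)-v|\le|v|+\sigma s.\tag{3.4}$$

*Proof.* Let $K$ be the compact set of pairs satisfying (3.4) with $s=1$. It suffices to find, for each $\delta$, a continuous map satisfying (3.3) on $K$. Indeed, any continuous map on $K$ is a uniform limit of positively homogeneous maps which are smooth off the origin, and these are d.c. We distinguish three cases.

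*Case 1: $f$ has a continuous calm solution operator $R$, with constant $L_0$.* For large $k$, the map
$$\Sigma_k(u,v)=r_k^{-1}\big[R(x_k+r_ku,\,f(x_k)+r_kv)-x_k\big]\tag{3.5}$$
is defined on $K$. It satisfies $f_k(\Sigma_k(u,v))=v$ and $|\Sigma_k(u,v)-u|\le L_0|f_k(u)-v|$. Lemma 3.4 gives (3.3) for large $k$, with $\sigma=1$.

*Case 2: the types $(\partial\psi_j(x))_j$ stay at distance greater than some $2\eta>0$ from $P$ for all $x$ near $x_0$.* Take $k$ large. For each $x\in B(x_k,kr_k)$ we have $\partial\psi_j(x)\subset P_j+\eta\mathbb B$ for all $j$. So, for some $j$, the support function of $\partial\psi_j(x)$ is less than $h_j(e)-2\eta$ at some unit vector $e$. By upper semicontinuity, $x$ is the centre of an $\eta$-deficient $(P,k_\eta)$-ball.

By compactness, there is $\delta_k>0$ such that $\Psi_\eta$ is exact whenever $|x-x_k|\le kr_k/2$ and $t(x,y)\le\delta_k$. Let $L_0$ be the constant of the step $\Psi_\eta$, and consider pairs with $|x-x_k|\le r_k$ and $|y-f(x_k)|\le r_k$. Choose first $k$ and then $N$ large. By induction, all substeps of $\Psi_\eta^{[N]}$ are exact at these pairs and stay in $B(x_k,kr_k/2)$. Their total displacement is at most $L_0t(x,y)$. As $L_0$ does not depend on $k$, we conclude as in Case 1, with $\Psi_\eta^{[N]}$ in place of $R$.

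*Case 3: neither of the preceding cases occurs.* Then $f$ is Dini regular, and $P$ is a limit of types $(\partial\psi_j(x))_j$ along a sequence $x\to x_0$. By (2.2), $g\in\mathcal Df(x_0)$. So its level sets are nonempty and contractible.

Put $\Psi_{\eta_0}$ in place of $R$ in (3.5). These rescalings are equi-Lipschitz on bounded sets, so a subsequence converges to a continuous map $\Phi$ with $|\Phi(u,v)-u|\le L|g(u)-v|$. Lemmas 3.2, 3.3(ii) and 3.4 show that
$$g(\Phi(u,v))=v\quad\text{if }u_V\ne0\text{ and }|g(u)-v|\le c_1|u_V|,\tag{3.6}$$
where $c_1=c_0/(2k_{\eta_0})$. Define the compact sets
$$A=\{(u,v)\in K:|g(u)-v|\le c_1|u_V|\},\qquad Z=\{(u,v)\in K:|v|\ge\sigma\}.$$
By (3.1) and (3.2), $u_V\ne0$ on $A$. Also, (3.1) bounds $|u_V|+|v|+\sigma$ from below on $K$ by a positive constant independent of $\sigma$. Since $|g(u)-v|\le2\sigma$ on $K\setminus Z$, we have $K=A\cup Z$ when $\sigma$ is small.

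Consider $\Gamma(u,v)=g^{-1}(v)$ on $Z$. If $z$ belongs to one of its values, then $z_V\ne0$ by (3.2). By (3.6), $\Phi$ is a continuous solution operator for $g$ at $z$. This makes $\Gamma$ lower semicontinuous. The homotopies
$$(z',\lambda)\mapsto\Phi((1-\lambda)z'+\lambda z,\,v)$$
give the local contractibility required in Michael's theorem.

Hence $\Phi|_{A\cap Z}$ extends to a continuous selection on $Z$. Together with $\Phi|_A$, this gives a continuous $\Sigma$ on $K$ with $g(\Sigma(u,v))=v$.

On $A$ we have $|\Sigma(u,v)-u|\le L|g(u)-v|$. On $K\setminus A$,
$$|g(u)-v|\ge\max\{c_1|u_V|,\ \sigma-M|u_V|\}$$
is bounded away from zero. Since $\Sigma$ is bounded, (3.3) holds on $K$ for a suitable $L_0$, even with $\delta=0$. □

## 4. Characterizations of Lipschitz Solution Operators

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C$-convex or, more generally, d.c. near $x_0$. The following are equivalent.*

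(a) *$f$ is Dini regular at $x_0$.*

(b) *$f$ has a continuous calm solution operator at $x_0$.*

(c) *$f$ has a Lipschitz solution operator at $x_0$.*

(d) *$f$ has a d.c. solution operator at $x_0$.*

*Proof.* The implications (d)⇒(c)⇒(b) follow by shrinking the neighbourhood, and (c)⇒(a) is Proposition 2.1.

Assume (a) or (b). It suffices to prove that every type is good. Indeed, applying this to a type whose components contain the ranges of the $\partial\psi_j$ gives (d).

Suppose that there is a bad type. Take a minimal one, $P$, and use the notation of Section 3. We shall construct a step showing that $P$ is good.

Three parameters are chosen in this order: a small $\eta>0$, a large integer $N$, and a small $\varepsilon\in(0,\eta)$. The letters $M$ and $c$ denote positive constants, varying from line to line, which are **independent of these three parameters**.

*1. A global model.* Define convex functions
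$$\hat\psi_j(x)=\min_{|z-x_0|\le1}\big[\psi_j(z)+h_j(x-z)+\varepsilon|x-z|\big],$$
and put $\hat f=\sum_j\hat\psi_ja_j$. For all $x$ and $u$,
$$\hat\psi_j(x+u)-\hat\psi_j(x)\le h_j(u)+\varepsilon|u|.\tag{4.1}$$
Thus $\hat\psi_j$ is $\Lambda$-Lipschitz, and
$$|\hat\psi_j(x+w)-\hat\psi_j(x)-h_j(w)|\le\varepsilon|w|\qquad(w\in W).\tag{4.2}$$
The subgradient inequality shows that $\hat\psi_j=\psi_j$ on every $(P,k)$-ball with $k\ge1/\varepsilon$.

Put
$$\rho(x)=\max_j\sup_{v\in V}\big[h_j(v)-\eta|v|-\hat\psi_j(x+v)+\hat\psi_j(x)\big]\ge0 .$$
By Lemma 3.3(i),
$$B(x,r)\text{ is $\eta$-deficient for }(\hat\psi_j)\quad\text{if }2\Lambda r<\rho(x).\tag{4.3}$$
If $\rho$ were infinite at one point, it would be infinite everywhere, and $\Psi_\eta$ would show that $P$ is good. So $\rho$ is finite. It is $2\Lambda$-Lipschitz, and by (4.2) it is $2\varepsilon$-Lipschitz in the directions of $W$.

From (4.1), (4.2) and the definition of $\rho$ we obtain, for all $q$ and $u$,
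$$|\hat\psi_j(q+u)-\hat\psi_j(q)-h_j(u)|\le2\eta|u|+\rho(q),\tag{4.4}$$
$$|\hat f(q+u)-\hat f(q)-g(u)|\le M(\eta|u|+\rho(q)).\tag{4.5}$$

*2. A d.c. graph near which $\rho$ is smallest.* We use partial conjugates, as in Zajíček's covering of the singular sets of convex functions by d.c. surfaces [13].

Choose $p_0$ in the relative interior of $P_1+\dots+P_l$, and $b>0$ such that $\sum_jh_j(v)-p_0\cdot v\ge2b|v|$ on $V$. Let $\varphi(x)=\sum_j\hat\psi_j(x)-p_0\cdot x$. This convex function is $l\varepsilon$-Lipschitz in the directions of $W$. If $l\eta\le b$, then
$$\varphi(x+v)\ge\varphi(x)+b|v|-l\rho(x)\qquad(v\in V).$$
For $p\in V$ with $|p|\le b$, the function
$$m_p(w)=\inf_{v\in V}[\varphi(w+v)-p\cdot v]$$
is therefore finite, convex and $l\varepsilon$-Lipschitz on $W$. It satisfies
$$-l\rho(x)\le m_p(x_W)-\varphi(x)+p\cdot x_V\le0 .$$

Take an orthonormal basis $(e_i)$ of $V$ and set
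$$G(w)=w+b^{-1}\sum_i\big(m_0(w)-m_{be_i}(w)\big)e_i\qquad(w\in W).$$
Then $G$ is d.c., $G(w)-w$ is $M\varepsilon$-Lipschitz, and $|G(z_W)-z|\le M\rho(z)$ for every $z$. Consequently $\rho(G(z_W))\le M\rho(z)$, and $\rho\circ G$ is $M\varepsilon$-Lipschitz. Hence
$$\rho(z)\ge c\rho(q)-M\varepsilon|z-q|\qquad(z\in\mathbb R^n,\ q\in G(W)).\tag{4.6}$$

Let $T^+:\mathbb R^m\to W$ be the Moore–Penrose inverse of $T$. By (4.2), $\hat f(G(w))-Tw$ is $M\varepsilon$-Lipschitz. For small $\varepsilon$,
$$J(w)=w+T^+\big(\hat f(G(w))-Tw\big)$$
is thus a bi-Lipschitz d.c. bijection of $W$, and its inverse is d.c. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\ker T$, and define the d.c. map
$$q=q(x,y)=G\big(J^{-1}(\Pi x+T^+y)\big).$$
Taking components in $\ker T$ and in its orthogonal complement gives $\Pi q=\Pi x$ and $T^+\hat f(q)=T^+y$. Writing $v=y-\hat f(q)$, we have
$$x-q\perp\ker T,\qquad v\perp TW.\tag{4.7}$$

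*3. The step.* Fix a smooth function $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\tau(u,r)=\beta(|u|/r)u$ for $r>0$, and $\tau(u,r)=0$ for $r\le0$. This map is positively homogeneous and smooth off the origin, hence d.c. It satisfies $|\tau(u,r)|\le2r$ for $r\ge0$.

Let $\Sigma$ be given by Lemma 3.5 with $\delta=\eta$. Writing $t=t(x,y)$ and $t_i=t(z_i,y)$, define
$$
\begin{aligned}
z_1&=x-\tau(x-q,\ t/\eta),\\
z_2&=z_1+\tau\big(\Sigma(z_1-q,v)-(z_1-q),\ 2L_0t_1\big),\\
z_3&=\Psi_{\eta_0}(z_2,y),\\
S(x,y)&=\Psi_\eta^{[N]}(z_3,y).
\end{aligned}
$$
Each operation is d.c. and moves the current point by at most a constant times its residual. So $S$ is a step, and an exact solution, once reached, is retained.

All intermediate displacements and residuals, including those of the $N$ substeps, are bounded by a constant times $t$. We can therefore choose $k\ge\max\{1/\varepsilon,k_\eta,k_{\eta_0}\}$ so that, for $t>0$, the ball $B(x,kt)$ contains all intermediate points. We also require it to contain the balls that Lemma 3.2 attaches to each application of $\Psi_{\eta_0}$ or $\Psi_\eta$.

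Suppose now that $t>0$ and that $B(x,kt)$ is a $(P,k)$-ball. On this ball $\hat\psi_j=\psi_j$ and $\hat f=f$. Put
$$u=z_1-q,\qquad s=|u|+|v|.$$
If $s=0$, then $f(z_1)=\hat f(q)=y$, and $S$ is exact. Assume that $s>0$.

*4. The case $\rho(q)\le\eta s$.* We have $u=\lambda(x-q)$ with $0\le\lambda\le1$. If $\lambda>0$, then $|x-q|>t/\eta$. Thus $\lambda t\le\eta|u|$ in every case. By (4.5),
$$|g(x-q)-v|\le t+M(\eta|x-q|+\rho(q)).$$
Multiplying by $\lambda$ gives $|g(u)-\lambda v|\le M\eta s$, and therefore
$$|g(u)-v|\le|v|+M\eta s.\tag{4.8}$$
For small $\eta$, (4.7) and (4.8) imply (3.4).

Let $d=\Sigma(u,v)-u$. By (3.3) and (4.5), $|d|\le L_0t_1+M\eta s$. If $|d|\le2L_0t_1$, then $\tau(d,2L_0t_1)=d$. Otherwise $|d|\le M\eta s$. In both cases the vector $\zeta=z_2-q$ satisfies $|\zeta-\Sigma(u,v)|\le M\eta s$. By (3.3) and (4.8),
$$|g(\zeta)-v|\le M\eta s,\qquad|\zeta-u|\le M(|v|+\eta s).\tag{4.9}$$
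In particular $|\zeta|\le Ms$, and (4.5) gives $t_2\le M\eta s$.

Using (3.2), (4.9), (3.1) and (4.8), we get in turn
$$|v|\le M(|\zeta_V|+\eta s),\qquad|u_V|\le M(|\zeta_V|+\eta s),\qquad|u|\le M(|\zeta_V|+\eta s).$$
Hence $|\zeta_V|\ge cs$ for small $\eta$.

The errors in (4.4) at $\zeta$ and $\zeta_W$ are at most $M\eta s$, which is less than $\eta_0|\zeta_V|/2$ for small $\eta$. By Lemma 3.3(ii), $B(z_2,c_0|\zeta_V|)$ is $\eta_0$-deficient for $(\hat\psi_j)$. Again for small $\eta$, it contains $B(z_2,k_{\eta_0}t_2)$. Lemma 3.2 now gives $f(z_3)=y$. We fix $\eta$ so that all these requirements hold.

*5. The case $\rho(q)>\eta s$.* Since $\hat f$ is Lipschitz, $t_1\le Ms$. It follows that $|z_3-q|\le Ms$ and $t_3\le Ms$.

Let $L_\eta$ be the constant of the step $\Psi_\eta$. As long as the substeps of $\Psi_\eta^{[N]}(z_3,y)$ are exact, the current point $z$ satisfies $|z-q|\le M(1+L_\eta)s$. For $\varepsilon$ small enough, (4.6) then gives
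$$\rho(z)\ge c\eta s-M\varepsilon(1+L_\eta)s\ge\tfrac12c\eta s .$$
The next substep starts from the residual $t_3/N\le Ms/N$. For $N$ large enough, depending on $\eta$, we have $2\Lambda k_\eta t_3/N<\rho(z)$. That substep is then exact by (4.3) and Lemma 3.2. By induction, $f(S(x,y))=y$.

So $P$ is good, a contradiction. □

**Corollary 4.2.** *Let $f$ be d.c. near $x_0$, and suppose that all elements of $\partial f(x_0)$ are surjective. Then $f$ has a d.c. right inverse, defined near $f(x_0)$, which sends $f(x_0)$ to $x_0$.*

*Proof.* Use Proposition 2.2 and Theorem 4.1, and take $R(x_0,\cdot)$. □

The same result gives an implicit function theorem without uniqueness.

**Corollary 4.3.** *Let $F:\mathbb R^k\times\mathbb R^n\to\mathbb R^m$ be d.c. Suppose that $\{u:g(q,u)=v\}$ is nonempty and contractible for all $g\in\mathcal DF(p_0,x_0)$, $q\in\mathbb R^k$ and $v\in\mathbb R^m$. Then there is a d.c. map $R$, defined near $(p_0,x_0,F(p_0,x_0))$, with*
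$$F(p,R(p,x,y))=y,\qquad R(p,x,F(p,x))=x .$$

*Proof.* The map $(p,x)\mapsto(p,F(p,x))$ is Dini regular at $(p_0,x_0)$. Evaluate its d.c. solution operator at $((p,x),(p,y))$ and take the second component. □

There is also a global consequence.

**Corollary 4.4.** *Let $f:\mathbb R^n\to\mathbb R^m$ be d.c. and Dini regular at every point. Then every continuous right inverse of $f$ on an open subset of $\mathbb R^m$ is a uniform limit of d.c. right inverses.*

*Proof.* Cover the graph of $f$ by a locally finite family of open sets $O_i$ carrying d.c. solution operators $R_i$. Choose smooth functions $\chi_i$, compactly supported in $O_i$, such that the interiors of the sets $\{\chi_i=1\}$ cover the graph. Apply successively the maps
$$(x,y)\mapsto\big(x+\chi_i(x,y)(R_i(x,y)-x),\,y\big).$$
They all fix the graph pointwise. Near any point of the graph, only finitely many of them act, and one of these produces an exact solution. We obtain a d.c. solution operator $R$ on an open neighbourhood $O$ of the whole graph.

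Given a continuous right inverse $\omega$, choose a smooth $\tilde\omega$ close to it in the fine topology, with $(\tilde\omega(y),y)\in O$. Then $R(\tilde\omega(y),y)$ is a d.c. right inverse, and it can be made uniformly close to $\omega$. □

## 5. Optimality Conditions

We now consider the vector problem
$$\min_{x\in X}F(x),\qquad X=\{x\in\mathbb R^n:h(x)\in D\}.$$
Here $h:\mathbb R^n\to\mathbb R^m$ is d.c., $D\subset\mathbb R^m$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^p$ is arbitrary. The space $\mathbb R^p$ is ordered by a pointed closed convex cone $C$. A point $x_0\in X$ is a *local minimum point* if $F(x_0)-F(x)\notin C\setminus\{0\}$ for all feasible $x$ near $x_0$. For a *local weak minimum point*, replace $C\setminus\{0\}$ by $\operatorname{int}C$.

**Definition 5.1.** A *feasible d.c. arc* at $x_0$ is a d.c. map $\gamma:(-\delta,\delta)\to X$ with $\gamma(0)=x_0$ and $\gamma'(0;1)\ne0$.

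**Theorem 5.1.** *Let $h$ be Dini regular at $x_0\in X$. Then there are a neighbourhood $U$ of $x_0$ and a d.c. map $r:U\to X$ which fixes each point of $U\cap X$. Moreover, the following are equivalent.*

(a) *$x_0$ is a local minimum point of $F$ on $X$.*

(b) *$x_0$ is an unconstrained local minimum point of $F\circ r$.*

(c) *For every feasible d.c. arc $\gamma$ at $x_0$, the point $0$ is a local minimum point of $F\circ\gamma$ on $[0,\delta)$.*

*The same holds for local weak minimum points.*

*Proof.* Take $a$ in the relative interior of $D$, and let $\mu$ be the Minkowski functional of $D-a$ on its linear span. Project orthogonally onto the affine hull of $D$, and then apply
$$z\mapsto a+\frac{z-a}{\max\{1,\mu(z-a)\}} .$$
This gives a d.c. retraction $\pi:\mathbb R^m\to D$. If $R$ is a d.c. solution operator for $h$, then $r(x)=R(x,\pi(h(x)))$ has the stated properties. The implications (a)⇔(b) and (a)⇒(c) follow by continuity.

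Suppose that (a) fails, and take feasible points $x_k\to x_0$ which improve on $x_0$. Put $s_k=|x_k-x_0|$ and $d_k=(x_k-x_0)/s_k$. After passing to a subsequence, we may assume that $s_{k+1}\le s_k/2$ and that $\sum_k|d_k-d|<\infty$ for some unit vector $d$.

Let $\ell$ be affine on each interval $[s_{k+1},s_k]$, with $\ell(s_k)=x_k$, and put $\ell(s)=x_0+sd$ for $s\le0$. On $[s_{k+1},s_k]$ its slope differs from $d$ by at most $2|d_k-d|+|d_{k+1}-d|$. Thus $\ell'$ has bounded variation, and $\ell$ is d.c.

The map $\gamma=r\circ\ell$ is d.c. near $0$ and takes values in $X$. It satisfies $\gamma(s_k)=x_k$ for large $k$, so $\gamma'(0;1)=d$. Hence (c) fails. The same argument applies to weak minimum points. □

The next example shows that parabolic curves cannot replace d.c. arcs, and that the regularity assumption cannot be dropped.

**Example 5.1.** Take $D=\{0\}$ and $C=\mathbb R_+$.

The convex function $h(x)=|x_1|^{3/2}-x_2$ is Dini regular at $0$, and $0$ is not a local minimum point of $F(x)=-x_2$ on $X$. Yet no curve of the form $sd+\frac12s^2w+o(s^2)$ with $d\ne0$ is feasible. The d.c. arc $(s,|s|^{3/2})$ detects the failure of optimality.

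Next, let $h$ be a smooth function on $\mathbb R$ with zero set $\{0\}\cup\{1/k:k\ge1\}$. There is no feasible d.c. arc at $0$, although $0$ is not a local minimum point of $F(x)=-x$ on $X$.
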